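\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\T}{\mathsf T}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\spn}{\operatorname{span}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\title{Curved radial links on sample Mahalanobis radii:\\
inadmissibility by a non-vanishing margin in dimension at least four}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
A Mahalanobis classifier computes two radii from the class sample means and
covariances and passes them through a radial link. The link is either fixed or
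fitted by logistic regression on a finite basis. A misspecified link usually
leaves a risk floor above the Bayes risk. We prove that in dimension $d\ge4$
this floor can be lowered at no cost when the decision boundary is curved in
the plane of the radii. There is a randomized classifier whose expected error
is no larger for \emph{every} distribution and \emph{every} sample size. Its
error is smaller, by a margin that does not vanish as $n\to\infty$, at every
regular distribution whose limiting boundary has a curved point off the Bayes
boundary. Regular means positive continuous densities, enough moments and two
nondegeneracy conditions. The result covers the fractional-power classifier of
Zabolotnii (2026) and every version of it, that is, every rule with the same
locally uniform limit. Curvature cannot be dropped. Among positive analytic
generators with unit covariance, the Gaussian and the Student-$t$ are exactly
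those whose plug-in rule has an admissible version. We prove that the margin is
positive but do not estimate its size.
\end{abstract}

\noindent\textbf{Highlights} (for $d\ge4$, under the conditions above):
\begin{itemize}
\item A curved link on moment-based radii can respond backwards to a change of labels
\item Its risk floor can then be lowered without raising the risk at any distribution
\item The comparison is exact at each sample size and allows a link fitted in-sample
\item Only Gaussian and Student-$t$ generators give rules with admissible versions
\end{itemize}

\section{Introduction}

A Mahalanobis classifier reduces $x\in\R^d$ to its squared radii $t_0(x)$ and
$t_1(x)$ from the two classes, and separates the classes by a curve in the
$(t_0,t_1)$-plane. Quadratic discriminant analysis (QDA) uses a straight line.
For elliptical classes with generator $g$ the Bayes curve is a level set of
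$\varphi(t_1)-\varphi(t_0)$, where $\varphi=\log g$ is the radial link. This has
led to rules that keep the sample means and covariances but let the curve
bend. Ghosh et al.\ (2025) use splines. Zabolotnii (2026) uses a few fractional
powers of the radii and proves Bayes-optimality, under a closure condition,
when first the sample size and then the number of powers tend to infinity.

The rule actually run there has three powers, and its error can settle at a
floor above the Bayes risk. Such a floor is normally accepted as one side of a
trade-off: another rule would do better at some distributions and worse at
others. The case for any particular link rests on that trade-off. So one should
ask \emph{for which radial links it exists}.

We show that for curved links, in dimension at least four, part of the floor
buys nothing. It can be removed without increasing the expected error at any
distribution, elliptical or not, at any sample size.

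A pretest does not achieve this. One can overrule a classifier when the data
show overwhelmingly that it is wrong, but at other distributions the test
fires by mistake, with exponentially small probability, and the risk goes up.
For suitable versions of QDA no repair is possible (Theorem~\ref{thm:dich}).
For curved links we find a second modification, whose gain is never negative,
and show that it pays for every mistaken firing.

\paragraph{Contributions.}
\begin{enumerate}
\item[\textbf{(C1)}] \emph{Structure.} For $d\ge4$, near a curved boundary point
of a regular law, one can relabel mass at finitely many points so that the score
moves \emph{against} the new label at every one of them
(Proposition~\ref{prop:rev}). We call this a reversal.
\item[\textbf{(C2)}] \emph{Domination.} If that point is off the Bayes boundary,
the reversal yields a classifier that is never worse and that gains a
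non-vanishing margin at the given law. One classifier serves all such laws
(Theorem~\ref{thm:main}). This applies to the fractional-power rule inside the
elliptical model (Corollary~\ref{cor:frac}).
\item[\textbf{(C3)}] \emph{Dichotomy.} For $d\ge4$ and a positive analytic
generator with unit covariance, the plug-in rule has an admissible version if
and only if the generator is Gaussian or Student-$t$ (Theorem~\ref{thm:dich}).
\end{enumerate}

\section{Background and related work}

\subsection{Radial links}
The additive form of the elliptical log-odds in the two radii is the starting
point of Ghosh et al.\ (2025). Zabolotnii (2026) shows that, for analytic
generators and non-nested classes in $d\ge2$, the log-odds are affine in the
radii only in the Gaussian case, and determines when QDA has a floor. For
Student-$t$ classes the log-odds are not affine but the Bayes boundary is still
a line in the radii; compare the generalized QDA of Bose et al.\ (2015). Recent
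high-dimensional work on elliptical classes gives rates for the excess error
(Shen and Feng, 2025; Feng and Zhuang, 2026). These results compare a rule with
an oracle inside a model. We compare it with other sample-based rules over all
distributions.

\subsection{Admissibility of classification rules}
The classical theory concerns normal populations. Ellison (1962), Das Gupta
(1965), Kiefer and Schwartz (1965) and Nishida (1993) prove that
likelihood-based rules are admissible by exhibiting them as Bayes rules. Our
positive result uses the device of Kiefer and Schwartz, a prior that cancels
the normalizing constant of the likelihood. It also uses the density power
score of Basu et al.\ (1998), with a negative exponent. The link between power
scores, Student-$t$ laws and sample moments is known (Eguchi et al., 2011).
Improving a test by convexity of an exponential-family likelihood is also
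classical (Matthes and Truax, 1967). We know of no earlier distribution-free
domination of Mahalanobis classifiers by a non-vanishing margin.

\subsection{Distribution-free comparisons}
Lemma~\ref{lem:safe} treats a prediction as an edge between two labellings of
$n+1$ points. This is the one-inclusion picture of Haussler et al.\ (1994),
used for worst-case error in the agnostic setting by Asilis et al.\ (2024).
Bousquet et al.\ (2022) obtain exact risk inequalities valid for all
distributions, but between successive sample sizes of one learner. Sign
reversal by a matrix is the notion behind the $P$-matrices of Gale and Nikaido
(1965).

\section{The radial-link framework and main results}

\subsection{Setup}
The sample $S$ consists of $n$ independent draws from a law $P$ on
$\R^d\times\{0,1\}$, and $P_n$ is its empirical measure. A classifier
$\delta(S,x)\in[0,1]$ is the probability of predicting $1$ at $x$. Its risk
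$R_P(\delta)$ is the probability of misclassifying a new draw, averaged over
$S$. With $\chi_P(A)=P(A\times\{1\})-P(A\times\{0\})$, the \emph{gain} of
$\delta'$ over $\delta$ is
\begin{equation}\label{eq:gain}
R_P(\delta)-R_P(\delta')=\E\int(\delta'-\delta)(S,x)\,\chi_P(dx).
\end{equation}

Put $\tilde x=(1,x^\T)^\T$. For a law $Q$ let
$M_c=\E_Q[\one\{Y=c\}\tilde X\tilde X^\T]$, assumed positive definite. It
encodes the prior $\pi_c$, mean $\mu_c$ and covariance $\Sigma_c$ of class $c$,
and
\begin{equation}\label{eq:radius}
t_c(x)=(x-\mu_c)^\T\Sigma_c^{-1}(x-\mu_c)=\pi_c\,\tilde x^\T M_c^{-1}\tilde x-1 .
\end{equation}
We consider two kinds of score $s(Q,x)$.

\emph{Fixed link.} For continuous $\varphi_0,\varphi_1$ on $[0,\infty)$,
\[
s(Q,x)=\varphi_1(t_1)-\varphi_0(t_0)+\tfrac12\log\frac{|\Sigma_0|}{|\Sigma_1|}
+\log\frac{\pi_1}{\pi_0}.
\]
In this case put $k=2$.

\emph{Fitted link.} Let $Z=(1,\{\psi_j(t_c)\}_{c,j})$ for finitely many basis
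functions. Each $r\mapsto\psi_j(r^2)$ is $C^1$ on $[0,\infty)$, with derivative
$O(1+r^{k-1})$ for some $k\ge2$. Then $s(Q,x)=\beta^\T Z$, where $\beta$
minimizes the logistic risk under $Q$ plus $\beta^\T\Pi\beta$, for a fixed
$\Pi\succeq0$. The score is defined when the minimizer exists and is unique.
The \emph{fractional-power score} of Zabolotnii (2026) has basis
$t^{1/2},t,t^{3/2}$, with $\Pi=0$ and $k=3$. Cubic splines in $\sqrt t$ with
fixed knots are another example.

Laws with a finite $k$th moment carry the topology of weak convergence together
with convergence of $\E\|X\|^k$. It is separable and metrizable. A
\emph{version} of $s$ is a sequence of $\{0,1\}$-valued classifiers $\delta_n$
with the following property. Whenever $s(Q,x)\ne0$, there is a neighbourhood of
$(Q,x)$ such that, for all large $n$,
\[
\delta_n(S,x')=\one\{s(Q,x)>0\}\quad\text{if $(P_n,x')$ lies in that neighbourhood.}
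\]
The plug-in rule $\one\{s(P_n,x)>0\}$ is a version, with any minimizer used in
case of ties and any decision on degenerate samples. Indeed the moments are
continuous in $Q$, and minimizers of pointwise convergent convex functions
converge to a unique limiting minimizer. Using a vanishing ridge or unbiased
covariances gives other versions.

\begin{assumption}
A law $P$ is \emph{regular} if the following hold.
(A1) Both classes have continuous positive densities, with finite moments of
order $2$ (fixed link) or $2k$ (fitted link).
(A2) For a fitted link, the penalized risk has a minimizer with nonsingular
Hessian.
(A3) $M_1-bM_0$ has rank at least $2$ for every real $b$.
\end{assumption}

The lower right block of $M_c^{-1}$ is $(\pi_c\Sigma_c)^{-1}$. Hence (A3) holds if
$\Sigma_1-b\Sigma_0$ always has rank at least $2$. By \eqref{eq:radius} it also
holds if the covariances are proportional and $\mu_0\neq\mu_1$.

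Write $s(P,x)=F(t_0(x),t_1(x))$. A point $x^*$ with $s(P,x^*)=0$ is a
\emph{curved point} if $\nabla t_0$ and $\nabla t_1$ are independent at $x^*$,
the links or basis functions are analytic near its radii, and at these radii
$\nabla F\ne0$ and the curve $\{F=0\}$ has nonzero curvature. It is
\emph{off the Bayes boundary} if $P(Y=1\mid X=x^*)\ne\frac12$. The limiting rule
is then wrong on an open set, so it has a risk floor.

\subsection{Domination and the Gaussian--Student dichotomy}

\begin{theorem}[Lowering the floor at no cost]\label{thm:main}
Let $d\ge4$ and let $(\delta_n)$ be a version of a fixed-link or fitted-link
score. There are randomized classifiers $\delta_n^\sharp$ such that
\begin{enumerate}
\item[(i)] $R_P(\delta_n^\sharp)\le R_P(\delta_n)$ for every $n$ and every law $P$
on $\R^d\times\{0,1\}$;
\item[(ii)] $\liminf_n\{R_P(\delta_n)-R_P(\delta_n^\sharp)\}>0$ for all $P$ in an
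open set that contains every regular law having a curved point off the Bayes
boundary.
\end{enumerate}
\end{theorem}

\begin{theorem}[Dichotomy]\label{thm:dich}
Let $d\ge4$. Let $g>0$ be continuous on $[0,\infty)$ and analytic on
$(0,\infty)$, and let $g(\|x\|^2)$ be a density with identity covariance.
Consider the fixed link $\varphi_0=\varphi_1=\log g$.
\begin{enumerate}
\item[(i)] If $g(t)\propto e^{-t/2}$, or $g(t)\propto(1+t/(\nu-2))^{-(\nu+d)/2}$
with $\nu>2$, then some version is admissible for every $n$, in the following
sense. A classifier that is no worse at all laws with Gaussian classes has the
same risk at every law with class densities.
\item[(ii)] For any other $g$ and any version, there are classifiers that are
never worse and that gain a non-vanishing margin at some law with Gaussian
classes. For all large $n$ they are also strictly better at some law whose
classes are elliptical with generator $g$.
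\end{enumerate}
\end{theorem}

So in case (ii) the rule is inadmissible for large $n$ even when its generator
is correct.

\begin{corollary}[Fractional powers]\label{cor:frac}
Let $d\ge4$ and take any version of the fractional-power score. The open set in
Theorem~\ref{thm:main}(ii) contains laws whose classes are elliptical with a
common generator. It also contains every law with Student-$t_\nu$ classes,
$\nu>6$, that satisfies (A3) and has a curved point.
\end{corollary}

\section{A curved link has a reversal}\label{sec:rev}

Fix a regular law $P^*$ and a curved point $x^*$. Let $\Omega$ be a small closed
cube centred at $x^*$. Near $x^*$ the radii are two coordinates of an analytic
chart. Let $\Gamma$ be a piece of $\{s(P^*,\cdot)=0\}$ through $x^*$, interior to
$\Omega$, which in this chart is a short arc of $\{F=0\}$ times a
$(d-2)$-dimensional disc. We call these discs \emph{fibres}. The slope is
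strictly monotone along the arc, and a line meets the arc at most twice.

Signed measures $\Delta$ of total mass zero on $\Omega\times\{0,1\}$ are given
the norm dual to the bounded Lipschitz functions. We abbreviate
$s(\Delta,x)=s(P^*+\Delta,x)$.

\begin{lemma}[Influence of a label]\label{lem:smooth}
If $\Omega$ is small enough, $s(\Delta,x)$ extends to a $C^1$ function of small
$\Delta$ and $x\in\Omega$. Its derivative at $\Delta=0$ is $\int I_x\,d\Delta$,
where $I_x(z,y)$ is analytic in $(x,z)$. Put
\[
K(x,z)=I_x(z,1)-I_x(z,0).
\]
Let $u$ be a finitely supported signed measure on $\Gamma$ with mass zero on each
fibre, and let $\Xi=\int\tilde z\tilde z^\T du$. Then $\int K(x,z)\,u(dz)$ equals
\begin{equation}\label{eq:resp}
G_\Xi(x)=\pi_0F_0\,\tilde x^\T M_0^{-1}\Xi M_0^{-1}\tilde x
-\pi_1F_1\,\tilde x^\T M_1^{-1}\Xi M_1^{-1}\tilde x+r_\Xi(t_0,t_1),
\end{equation}
where $F_c=\partial F/\partial t_c$ and $r_\Xi$ is linear in $\Xi$.
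\end{lemma}

\begin{proof}
The $M_c$ are affine in $\Delta$, which gives smoothness for a fixed link. For a
fitted link put $\Psi=\{(1+e^{-\beta^\T Z})^{-1}-y\}Z$. Then $\beta$ solves
$\E_{P^*}\Psi+\int\Psi\,d\Delta+2\Pi\beta=0$. The first term is $C^1$ in
$(\beta,M_0,M_1)$ by dominated convergence, because the local Lipschitz constant
of $\Psi$ is $O(1+\|x\|^{2k})$. On $\Omega$ the function $\Psi$ is analytic. By
(A2) the implicit function theorem applies, and by convexity its solution is the
unique minimizer when $P^*+\Delta$ is a law.

Relabelling by $u$ moves $M_1$ in the direction $\Xi$ and $M_0$ in the direction
$-\Xi$, and fixes the priors. Its direct effect on the equation for $\beta$ is
$-\int Z\,du=0$. So $\beta$ changes only through $\Xi$. Differentiating
\eqref{eq:radius} gives \eqref{eq:resp}.
\end{proof}

\begin{proposition}[Reversal]\label{prop:rev}
Let $d\ge4$. The kernel $K$ has rank at least $2$ on $\Gamma\times\Gamma$. There
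are finitely many distinct points $z_j\in\Gamma$ and integers $u_j$ such that
$G=\sum_ju_jK(\cdot,z_j)$ satisfies
\[
u_j\,G(z_j)<0\quad\text{for every }j .
\]
\end{proposition}

We use Bertini's theorem in the following form (Jouanolou, 1983, Th\'eor\`eme
6.3). Suppose that a linear system on a normal irreducible complex projective
variety has finite base locus and defines a map whose image has dimension at
least $2$. Then its general member is reduced and irreducible.

\begin{proof}
Call the classes \emph{coaxial} if some nontrivial combination of $t_0$ and $t_1$
is a function of a single linear form. We work with three fibres $\Phi_i$, close
to each other, that avoid finitely many exceptional fibres. Let $V$ be the space
of matrices $\Xi$ arising from measures on these fibres with mass zero on each.
The complex projective closure $X_i$ of $\Phi_i$ is irreducible of dimension
$d-2\ge2$. We first prove two facts.
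\begin{enumerate}
\item[(a)] On each $\Phi_i$, every quadratic polynomial equals some $G_\Xi$,
$\Xi\in V$, plus a constant.
\item[(b)] For generic $\Xi\in V$ the following holds. If $q$ is a quadratic
polynomial and $q-\kappa_iG_\Xi$ is constant on $\Phi_i$ for each $i$, then all
$\kappa_i=0$.
\end{enumerate}

\emph{Step 1: classes that are not coaxial.} The two ellipsoids containing
$\Phi_i$ define a complete intersection of degree $4$, in which $X_i$ has
multiplicity one. It has no component of degree $1$, because a smooth quadric in
$\mathbb P^d$ contains no $(d-2)$-plane when $d\ge4$. So $X_i$ has degree $2$ or
$4$.

If the degree is $2$, then $X_i$ is a quadric in a real hyperplane. Some nonzero
$b_0t_0+b_1t_1-b$ that vanishes on $\Phi_i$ then vanishes on this hyperplane, so
it is a product of two affine functions. Its quadratic part is singular, which
leaves finitely many ratios $b_0:b_1$. The factors have independent linear
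parts, as the classes are not coaxial, so $b$ is the only critical value of
$b_0t_0+b_1t_1$. Thus the radii of $\Phi_i$ lie on one of finitely many lines,
and we exclude these fibres. For the others $X_i$ is the whole complete
intersection, and its ideal is generated by the two quadrics. The quadratics
constant on $\Phi_i$ are then exactly $\spn\{1,t_0,t_1\}$, and $V$ is the
annihilator of this space. It has codimension $3$ among symmetric matrices.

Modulo $\spn\{1,t_0,t_1\}$, a quadratic is a linear functional on $V$. On
$\Phi_i$, the function $G_\Xi$ is the functional
$(\pi_0F_0\mathcal B_0-\pi_1F_1\mathcal B_1)(\Xi,\cdot)$, where
\[
\mathcal B_c(\Xi,\Xi')=\operatorname{tr}(M_c^{-1}\Xi M_c^{-1}\Xi').
\]
Both forms are positive definite, so the combination is nondegenerate on $V$ for
all but finitely many slopes. This gives (a).

The two forms are not proportional on $V$. Otherwise, for some $b>0$, the form
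$\mathcal B_1-b^2\mathcal B_0$ would have at most three positive and at most
three negative eigenvalues. Relative to $\mathcal B_0$ its eigenvalues are
$a_la_{l'}-b^2$, $l\le l'$, where the $d+1\ge5$ numbers $a_l$ are the eigenvalues
of $M_1^{-1}M_0$. They are not all equal, by (A3). Let $n_+,n_=,n_-$ count those
above, at and below $b$, and suppose by symmetry that $n_+\ge n_-$. Then
$n_+\ge1$, and at least $n_+(n_++1)/2+n_+n_=\ge4$ eigenvalues are positive, a
contradiction. Hence $\mathcal B_0(\Xi,\cdot)$ and $\mathcal B_1(\Xi,\cdot)$ are
independent on $V$ for generic $\Xi$. Distinct fibres have distinct slopes, so
(b) follows.

\emph{Step 2: coaxial classes.} In suitable affine coordinates
$x=(\ell,x_\perp)$ we have $M_c^{-1}=k_c(E_c\oplus I_{d-1})$, with $k_c>0$ and
$2\times2$ matrices $E_c\succ0$. By (A3), $E_1-E_0$ is invertible. The fibre
$\Phi_i$ is a piece of a sphere in a hyperplane $\ell=\ell_i$, and we take the
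$\ell_i$ distinct. Then $V$ consists of the symmetric matrices with zero
$2\times2$ block, arbitrary off-diagonal block $\Xi_1$ and traceless last block
$\Xi_2$. Up to a constant, on $\Phi_i$,
\[
G_\Xi=\omega_i\bigl[x_\perp^\T\Xi_2x_\perp
+2(1,\ell_i)\{E_0+\vartheta_i(E_1-E_0)\}\Xi_1x_\perp\bigr],
\]
where $\omega_i=\pi_0F_0k_0^2-\pi_1F_1k_1^2$ and
$\vartheta_i=-\pi_1F_1k_1^2/\omega_i$. Outside finitely many slopes,
$\omega_i\ne0$ and the matrix in braces is invertible. This gives (a).

For (b), take $\Xi_2\ne0$. The traceless quadratic parts show that
$\kappa_i\omega_i$ does not depend on $i$. If it is nonzero, the linear parts show
that $\vartheta_i(1,\ell_i)(E_1-E_0)\Xi_1$ is an affine function of $\ell_i$. This
is a linear condition on $\Xi_1$. If it held for all $\Xi_1$, both $\vartheta_i$
and $\vartheta_i\ell_i$ would be affine in the three distinct $\ell_i$. The
$\vartheta_i$ would then be equal, although the slopes differ. So (b) holds.

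\emph{Step 3: the signs of $G_\Xi$ determine it.} In both cases $V$ does not
depend on the choice of fibres. By (a) and $\dim\Phi_1\ge2$, some $G_\Xi$ has a
zero on $\Phi_1$ with nonzero gradient along $\Phi_1$. If the other fibres are
close enough, there is an open set of $\Xi$ for which $G_\Xi$ has such a zero on
each fibre.

By (a), the $G_\Xi$ form a linear system of codimension at most one among the
quadrics on $X_i$. The associated map is the Veronese embedding, followed at most
by a projection from one point. A Veronese image contains no line, so the map has
finite fibres and at most one base point. Bertini's theorem therefore applies on
the normalization of $X_i$. Choose $\Xi$ in our open set so that (b) holds and
the three divisors of $G_\Xi$ are reduced and irreducible.

Suppose that a quadratic $q$ satisfies $qG_\Xi\ge0$ on $\Phi_i$. Then $q$ vanishes
on a real $(d-3)$-manifold across which $G_\Xi$ changes sign, hence on the whole
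divisor. So $q/G_\Xi$ has no poles on a normal projective variety, and it is
constant.

\emph{Step 4: separation.} For $z\in\Phi_i$ put $h(z)=(\tilde z\tilde z^\T,e_i)$,
where $e_i$ is the $i$th unit vector of $\R^3$. Let $\mathcal E$ be the span of all
$h(z)$. Consider the convex cone generated by the vectors
$-\sign(G_\Xi(z))\,h(z)$. If it were not all of $\mathcal E$, a separating
functional would give a quadratic $q$ and constants $c_i$ with
$(q+c_i)G_\Xi\ge0$ on each $\Phi_i$, and $q+c_i\not\equiv0$ on some $\Phi_i$. This
contradicts Step 3 and (b). So the cone contains $(\Xi,0)\in\mathcal E$.

We obtain a nonzero measure $u$ with moment matrix $\Xi$ and mass zero on each
fibre, whose atoms have signs opposite to $G_\Xi$. By Lemma~\ref{lem:smooth} it is
a reversal. The inequalities are strict, so its weights can be made rational and
then integral. The rank statement follows from (a).
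\end{proof}

\section{From a reversal to a non-vanishing gain}\label{sec:amp}

Now let $x^*$ be off the Bayes boundary, and let $\Lambda$ be the log-odds of
$P^*$. After exchanging labels if necessary, we may take $\Omega$ so small that
$\Lambda>0$ on it. Fix a reversal $(z_j,u_j)$ with response $G$. Constants $c,C>0$
never depend on $P$, on $n$ or on the mesh parameter $\eps$ introduced next.
Constants $C_\eps$ may depend on $\eps$.

\subsection{Cells and counts}
Partition $\Omega$ into congruent cubes $a$, called \emph{cells}, with side of
exact order $\eps^2$. For a law $P$ put $p_{ay}=P(a\times\{y\})$ and
$\lambda_a=\log(p_{a1}/p_{a0})$. Write $p^*,\lambda^*$ for the values under $P^*$,
and $|\cdot|$ for the $\ell^1$ norm.

Summarize a sample by its part $o$ outside $\Omega$ and its counts $N=(N_{ay})$.
The law of $(o,N)$ is a measure in $o$ times
\[
W(N)=p^N/N!\qquad\text{(multi-index notation)}.
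\]
Our modifications depend only on $o$, $N$ and the cell of the test point, and act
only where $\delta_n$ is determined by these. For fixed $o$ the gain
\eqref{eq:gain} is therefore a polynomial in $p$. We show that it is nonnegative
for each $o$. By continuity it is enough to treat $p>0$.

We identify a vector $\Delta=(\Delta_{ay})$ of sum zero with the signed measure
that has these masses and is proportional to $P^*$ on each labelled cell. For a
vector $m=(m_a)$, the \emph{relabelling} $\bar m$ has $\bar m_{a1}=m_a$ and
$\bar m_{a0}=-m_a$.

There are $r_0,C_0>0$ with the following property. For each small $\eps$ there
are $\zeta_0>0$ and a neighbourhood of $P^*|_{\Omega^c}$ such that, for large $n$,
if $P_n|_{\Omega^c}$ lies in this neighbourhood (we call $o$ \emph{good}), then
\begin{equation}\label{eq:decide}
\left.\begin{array}{l}|\Delta|\le r_0,\quad p^*+\Delta\ge0,\quad |N/n-p^*-\Delta|\le\zeta_0,\\
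x\in a,\quad |s(\Delta,x)|\ge C_0\eps^2\end{array}\right\}
\ \Longrightarrow\ \delta_n=\one\{s(\Delta,x)>0\}\text{ on }a .
\end{equation}
Indeed, moving mass and the test point within cells changes $s$ by $O(\eps^2)$.
The pairs $(Q,x')$ so obtained lie in a compact set on which $s$ stays away from
zero, and the definition of a version applies uniformly on that set.

Let $\xi=\log(p/p^*)$, centred so that $p^*\cdot\xi=0$, and put
$\|\xi\|=\sum p^*|\xi|$. Then $\lambda_a=\lambda_a^*+\xi_{a1}-\xi_{a0}$. Define
\[
J(\Delta)=\Delta\cdot\xi-D(\Delta),\qquad
D(\Delta)=\sum(p^*+\Delta)\log(1+\Delta/p^*).
\]
Call $N$ \emph{typical} if $|N/n-p^*|\le\zeta$, where $\zeta$ is small and is
chosen after $\eps$. Let $N$ be typical, let $\Delta\ge-\frac45p^*$, and let $N'$
be a rounding of $N+n\Delta$ with $|N'|=|N|$. By Stirling's formula,
\begin{equation}\label{eq:stirling}
\log\{W(N')/W(N)\}\ge nJ(\Delta)-C_\eps(n\zeta+\log n+\|\xi\|).
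\end{equation}
Finally, let $f$ be bounded with $p^*\cdot f=0$, and let $\Delta\ge-\frac45p^*$.
Differentiating $D$ shows that for small $|r|$,
\begin{equation}\label{eq:move}
J(\Delta+rp^*f)\ge J(\Delta)+r\textstyle\sum p^*f\xi-C|r|(|\Delta|+|r|).
\end{equation}
A function on $\Omega\times\{0,1\}$ is turned into a vector by taking its
$P^*$-averages over labelled cells.

\subsection{Modifications that never lose}
Fix an integer $T\ge 20/\min p^*$. Let $U=(U_a)$ be an integer vector with
$|U|\le T|u|+1$, and let $|\Delta'|\le r_0/2$. Put $\Delta''=\Delta'+\eps\bar U/T$.
Call $(\Delta',U)$ \emph{safe} if $\Delta',\Delta''\ge-\frac9{10}p^*$ and, on every
cell $a$ with $U_a\ne0$,
\[
\sign(U_a)\,s(\Delta',\cdot)\ge C_0\eps^2,\qquad
\sign(U_a)\,s(\Delta'',\cdot)\le-C_0\eps^2 .
\]

\begin{lemma}[Safe modification]\label{lem:safe}
Let $o$ be good and $n$ large. Let $v$ be a count vector that completes $o$ to
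$n+1$ points, with $|v/n-p^*-\Delta'|\le2\zeta$ for a safe pair $(\Delta',U)$.
There is a modification of $\delta_n$, determined by $(o,v,U)$, whose gain for
every $p>0$ is at least
\[
c\,W(v)\min\{1,(U\cdot\lambda)^2\}\,e^{-Cn\eps\log(1/\eps)} .
\]
\end{lemma}

\begin{proof}
Consider a single relabelling from $v_1=N+e_{ay}$ to $v_2=N+e_{a,1-y}$. Suppose
that at counts $N$ the rule predicts the new label $1-y$ on $a$. If we reverse
this prediction with probability $\theta N!$, the gain is
\[
\theta p^N(p_{ay}-p_{a,1-y})=\theta(p^{v_1}-p^{v_2}).
\]

Let $L=\lfloor\eps n/T\rfloor$. Go from $v$ to $v+\bar U$ by $|U|$ single
relabellings, and likewise from $v+(L+1)\bar U$ back to $v+L\bar U$. By safety
and \eqref{eq:decide}, the rule predicts the new label at every step of both
paths. Reverse all these predictions, taking $1/\theta$ to be the largest $N!$
that occurs. With $\rho=e^{U\cdot\lambda}$ the gains telescope to
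\[
\theta p^v(1-\rho)+\theta p^v\rho^L(\rho-1)
=\theta p^v(1-\rho)(1-\rho^L)\ge\theta p^v(1-\rho)^2 .
\]
All counts between $v$ and $v+(L+1)\bar U$ are at least $cn\eps^{2d}$. So each of
the $O(\eps n)$ relabellings that join them changes the factorial by a factor of
at most $C\eps^{-2d}$. Hence $\theta\ge e^{-Cn\eps\log(1/\eps)}/v!$.
\end{proof}

Next we choose finitely many \emph{sites} on $\Gamma$. Call two functions
parallel if they are linearly dependent. The kernel $K$ is analytic of rank at
least $2$ on the connected manifold $\Gamma$. So the points $x$ for which
$K(x,\cdot)$ is parallel to a given nonzero function form a closed nowhere dense
set. Take a nonempty open $\Gamma'\subset\Gamma$ on which $G\ne0$ and $K(x,\cdot)$
is parallel to no $K(z_j,\cdot)$.

The points $x\in\Gamma'$ for which $K(x,\cdot)$ is parallel to $\Lambda$ on
$\Gamma'$ are also nowhere dense, because by analyticity any two such rows are
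parallel on $\Gamma$. For every other $x\in\Gamma'$, the pairs
$(b,b')\in\Gamma'^2$ with
\[
[x;b,b']:=K(x,b)\Lambda(b')-K(x,b')\Lambda(b)\ne0
\]
form a nonempty open set. We can therefore choose in $\Gamma'$:
\begin{itemize}
\item \emph{active sites} $x_0,x_1,x_2$ with $[x_0;x_1,x_2]\ne0$;
\item for each $i$, \emph{witness sites} $b_i,b_i'$ with $[x_i;b_i,b_i']\ne0$, such
that neither $K(b_i,\cdot)$ nor $K(b_i',\cdot)$ is parallel to $K(x_i,\cdot)$.
\end{itemize}
If $K(x,\cdot)$ and $K(x',\cdot)$ are not parallel, then $1,I_x,I_{x'}$ are linearly
independent. All these conditions hold uniformly within a small distance $\alpha$
of the sites.

\begin{lemma}[Placing the reversal]\label{lem:place}
Let $\alpha$ and $r_1$ be small enough, and then $\eps$ small. Suppose that
$|\Delta|\le r_1$, $\Delta\ge-\frac34p^*$ and $s(\Delta,x)=0$, where $x$ lies in the
cell $a$ and within $\alpha$ of a site. Then for every $p>0$ there is a safe pair
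$(\Delta',U)$ with
\[
\Delta'\ge-\tfrac45p^*,\qquad |U\cdot\lambda|\ge|\lambda_a|/2,\qquad
J(\Delta')\ge J(\Delta)-C\sqrt\eps\,(1+\|\xi\|).
\]
\end{lemma}

\begin{proof}
We add small clusters near the $z_j$, placed where $P$ is not too sparse. Let
$y_j=\one\{u_j<0\}$ be the label that the reversal removes at $z_j$. Centre $I_z$
under $P^*$ restricted to $\Omega$, and put
\[
h(z)=2\textstyle\sum_j|u_j|\,I_z(z_j,y_j)+G(z)/2 .
\]
For the site $x^\circ$ near $x$, fix centred continuous functions $f,f'$ with
\[
\int I_{x^\circ}f\,dP^*=0,\qquad \int I_{z_j}f\,dP^*\ne0\ \text{ for all }j,\qquad
\int I_{x^\circ}f'\,dP^*=1 .
\]
They exist by the choice of $\Gamma'$. For $0\le\theta\le\sqrt\eps$, the implicit
function theorem gives $r(\theta)=O(\sqrt\eps)$ such that
$\Delta_\theta=\Delta+p^*(\theta f+r(\theta)f')$ satisfies
$s(\Delta_\theta,x)=-\eps h(x)$. The derivative of $r$ is as small as we wish when
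$\alpha,r_1,\eps$ are small. Hence $|\partial_\theta s(\Delta_\theta,z)|\ge c$ for $z$
near any $z_j$.

Write the hypersurface $\{s(\Delta_\theta,\cdot)=-\eps h(z_j)\}$ as a graph over a
small fixed disc in the tangent plane of $\Gamma$ at $z_j$. Choose $\theta$ and a
base point in the disc uniformly at random, and let $z_j'$ be the resulting point
of the graph. Its height is monotone in $\theta$, with slope bounded away from
zero. So $z_j'$ has Lebesgue density at most $C/\sqrt\eps$. If $a_j$ is its cell,
some outcome therefore satisfies
$\sum_j|\xi_{a_jy_j}|\le C\|\xi\|/\sqrt\eps$. For that outcome put
\[
\Delta'=\Delta_\theta+2\eps\textstyle\sum_j|u_j|\bigl(e_{a_jy_j}-p^*/|p^*|\bigr).
\]
By \eqref{eq:move}, passing from $\Delta$ to $\Delta_\theta$ lowers $J$ by at most
$C\sqrt\eps(1+\|\xi\|)$. The clusters lower its linear term by at most
$C\sqrt\eps\|\xi\|$ and raise $D$ by at most $C\eps\log(1/\eps)$.

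Consider the two vectors
\[
U=T\textstyle\sum_ju_je_{a_j}\qquad\text{and}\qquad
U=T\textstyle\sum_ju_je_{a_j}-\sign(G(x))\,e_a .
\]
For both, Lemma~\ref{lem:smooth} gives $s(\Delta',\cdot)=-\eps G/2$ and
$s(\Delta'',\cdot)=\eps G/2$ on the cells $a_j$ and $a$, up to errors below
$\eps|G|/4$, provided $r_1$, the discs and $\eps$ are small. The clusters supply
the mass to be relabelled in $a_j$, and only $\eps/T$ is relabelled in $a$. As
$u_jG(z_j)<0$, both pairs are safe. Their values of $U\cdot\lambda$ differ by
$|\lambda_a|$, so one of them is as required.
\end{proof}

\subsection{The modification that lowers the floor}
Choose $m^{(1)},m^{(2)}$ with
\[
\textstyle\sum_{i=1}^2m^{(i)}K(x_0,x_i)=6,\qquad\sum_{i=1}^2m^{(i)}\Lambda(x_i)=-3 .
\]
Decrease $\alpha$ so that these sums stay above $5$ and below $-2$ when the sites
move by at most $\alpha$. For small $w>0$ and a constant $H\ge2$, let $A$ and $A_i$,
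$i=1,2$, be the unions of the cells contained in
\[
\{\|x-x_0\|\le\alpha,\ -2w\le s(0,x)\le-w\}\quad\text{and}\quad
\{\|x-x_i\|\le\alpha,\ |s(0,x)|\le Hw\}.
\]
For small $\eps$ their volumes are of exact order $w$ and $Hw$. Let $m$ spread the
amount $wm^{(i)}$ evenly over the cells of $A_i$. Fix $H$ so large that
$\bar m\ge-p^*/2$ and $D(\bar m)\le\sum\bar m^2/p^*\le w$. For small $w$,
\begin{equation}\label{eq:m}
s(\bar m,\cdot)\ge w\ \text{ on }A,\qquad m\cdot\lambda^*+D(\bar m)\le-w .
\end{equation}
Let $m_n$ be an integer rounding of $nm$. For good $o$ and each typical $N$ we
make two changes on $A$.
\begin{itemize}
\item The \emph{correction}: at counts $N$, change the prediction from $0$ to $1$.
\item The \emph{hedge}: at counts $N+\bar m_n$, change it from $1$ to $0$ with
probability $(N+\bar m_n)!/N!$.
\end{itemize}
The original predictions are as stated, by \eqref{eq:decide}. The ratio of
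factorials is below one for small $\zeta$ and large $n$, by Stirling's formula and
\eqref{eq:m}. The two gains add up to
\begin{equation}\label{eq:wager}
\chi_P(A)\,W(N)\,(1-e^{m_n\cdot\lambda}).
\end{equation}
At $P^*$ the hedge costs exponentially little. Its purpose is to make any loss
quadratic in $\lambda$, like the gain in Lemma~\ref{lem:safe}. Let $\bar\lambda$ be
the largest value of $\min\{1,|\lambda_a|\}$ over the cells of
$A\cup A_1\cup A_2$. Then $|\chi_P(A)|\le|p|\bar\lambda$, and the absolute value of
\eqref{eq:wager} is at most
\begin{equation}\label{eq:loss}
Cn\,|p|\,\bar\lambda^2\,W(N)\max\{1,e^{m_n\cdot\lambda}\}.
\end{equation}
The next lemma shows that a law at which we lose makes some safe modification
exponentially more likely than the loss.

\begin{lemma}[Tilting]\label{lem:tilt}
There are $w>0$ and $c_0>0$ such that the following holds for all small $\eps$
and all $p>0$. Let $B=m\cdot\lambda$, or let $\chi_P(A)<0$ and $B=0$. Then there are
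$\Delta,x,a$ that satisfy the hypotheses of Lemma~\ref{lem:place} and
\[
|\lambda_a|\ge c_0\bar\lambda,\qquad J(\Delta)\ge B+c_0(1+\|\xi\|).
\]
\end{lemma}

\begin{proof}
In this proof $c$ and $C$ do not depend on $w$. We start from a vector $\Delta_0$
with
\[
|\Delta_0|\le Cw,\qquad \Delta_0\ge-p^*/2,\qquad J(\Delta_0)\ge B+cw .
\]
If $B=m\cdot\lambda$, take $\Delta_0=\bar m$ and use \eqref{eq:m}. Otherwise let
$q,q^*$ be $p,p^*$ conditioned on $A$, and take
$\Delta_0=\frac12P^*(X\in A)(q-q^*)$. By convexity of relative entropy,
\[
J(\Delta_0)=P^*(X\in A)\bigl\{\mathrm{KL}(q^*\|q)-\mathrm{KL}(\tfrac{q^*+q}2\|q)\bigr\}
\ge\tfrac12P^*(X\in A)\,\mathrm{KL}(q^*\|q).
\]
Label $1$ has probability below $\frac12$ under $q$ and above $\frac12+c$ under
$q^*$. Pinsker's inequality gives $J(\Delta_0)\ge cw$.

We shall repeatedly \emph{steer} a point to the boundary. If $x$ is within
$\alpha$ of a site and $\sigma=|s(\Delta,x)|$ is small, then adding $rp^*f'$ with
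$|r|\le C\sigma$ makes the score at $x$ zero. Here $f'$ is as in the previous
proof. By \eqref{eq:move}, this lowers $J$ by at most
$C\sigma(\|\xi\|+|\Delta|+\sigma)$. All the moves below are taken small enough to
keep $|\Delta|\le r_1$ and $\Delta\ge-\frac34p^*$.

Let $\bar a$ be a cell attaining $\bar\lambda$, and let $\bar x\in\bar a$. Then
$|s(0,\bar x)|\le Hw$.

\emph{Case 1: $\|\xi\|\le\eps_0$.} Steer $\bar x$, starting from $\Delta_0$. This
costs at most $Cw(\eps_0+w)$. We fix the constant $\eps_0$ so that, for small $w$,
the cost is below half of the surplus $cw$.

Now let $\|\xi\|>\eps_0$, so that $\|\xi\|\ge c(1+\|\xi\|)$. Let $\varrho(x)$ be the
distance from $\xi/\|\xi\|$ to $\spn\{1,I_x\}$ in $L^1(p^*)$. We claim that for each
$\kappa>0$ there are $d_\kappa,c_\kappa>0$ with the following property. If $x$ is
within $\alpha$ of a site, $\varrho(x)\ge\kappa$ and $w+|s(0,x)|\le d_\kappa$, then
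some $\Delta$ satisfies
\begin{equation}\label{eq:claim}
s(\Delta,x)=0,\qquad J(\Delta)\ge B+c_\kappa(1+\|\xi\|).
\end{equation}
By duality there is a vector $f$ with entries in $[-1,1]$, orthogonal to $1$ and
$I_x$ under $p^*$, with $\sum p^*f\xi\ge\kappa\|\xi\|$. Add $rp^*f$ to $\Delta_0$. This
raises $J$ by at least $r\kappa\|\xi\|-Cr(w+r)$. It leaves the score at $x$ at most
$Cd_\kappa+o(r)$ in absolute value, uniformly in $f$, $x$ and $\eps$. Steering $x$
then costs at most $\{Cd_\kappa+o(r)\}(1+\|\xi\|)$. Taking first $r$ and then
$d_\kappa$ small proves the claim.

\emph{Case 2: $\|\xi\|>\eps_0$ and $\varrho(\bar x)\le\kappa_1$,} with $\kappa_1$
chosen below. With $I_{\bar x}$ centred, we can write $\xi=\gamma I_{\bar x}+\xi'$,
where $\|\xi'\|\le2\kappa_1\|\xi\|$. For small $\kappa_1$, $|\gamma|$ is of exact order
$\|\xi\|$. The point $\bar x$ is within $\alpha$ of an active site $x_i$, and
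$[\bar x;b_i,b_i']$ is bounded away from zero. So one of the two witnesses, say
$b$, satisfies
\[
|\Lambda(b)+\gamma K(\bar x,b)|\ge c(1+|\gamma|).
\]
For $x$ within $\alpha$ of $b$, the functions $1,I_x,I_{\bar x}$ are uniformly
independent. Hence $\varrho(x)\ge\kappa_2$, with a constant $\kappa_2$ that serves for
all small $\kappa_1$.

Fix a ball around $b$, with radius independent of $\kappa_1$ and $w$, on which
$|s(0,\cdot)|\le d_{\kappa_2}/2$ and the last display holds with $c/2$. By averaging,
some cell $a$ in this ball has $|\xi'_{a0}|+|\xi'_{a1}|\le C\kappa_1|\gamma|$. Since
$\lambda_a=\lambda^*_a+\xi_{a1}-\xi_{a0}$, we can fix $\kappa_1$ so small that
$|\lambda_a|\ge c/4\ge(c/4)\bar\lambda$ for all small $\eps$. Apply \eqref{eq:claim}
at a point of $a$.

\emph{Case 3: $\|\xi\|>\eps_0$ and $\varrho(\bar x)>\kappa_1$.} Apply
\eqref{eq:claim} at $\bar x$.

It remains to fix $w$ small enough for the three cases, and then $c_0$.
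\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
With $w$ and $c_0$ fixed, we choose $\eps$ small, then $\zeta$ small, then $n$ large.
If $o$ is not good, leave $\delta_n$ unchanged. If $o$ is good, apply the
correction with probability $\frac14$ and the hedge with probability $\frac14$.
With probability $\frac12$, apply the modification of Lemma~\ref{lem:safe} for a
pair $(v,U)$ drawn uniformly from those that satisfy its hypotheses, if there are
any. Call the result $\delta_n^*$. There are at most $n^{C_\eps}$ such pairs and at
most $n^{C_\eps}$ typical $N$.

Let $p>0$ and suppose that \eqref{eq:wager} is negative for a typical $N$. If
$m_n\cdot\lambda>0$, put $B=m\cdot\lambda$. Otherwise $\chi_P(A)<0$, and we put $B=0$.
By \eqref{eq:loss} the loss is at most
\[
|p|\,\bar\lambda^2\,W(N)\exp\{nB+C_\eps(\log n+\|\xi\|)\}.
\]
For small $\eps$, Lemmas~\ref{lem:tilt} and~\ref{lem:place} give a safe pair
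$(\Delta',U)$ with $|U\cdot\lambda|\ge c_0\bar\lambda/2$ and
$J(\Delta')\ge B+\frac34c_0(1+\|\xi\|)$. Round $N+n\Delta'$ to $N'$, and obtain $v$ by
adding one point to the labelled cell with the largest $p_{ay}$. By
\eqref{eq:stirling} and Lemma~\ref{lem:safe}, the pair $(v,U)$ gains at least
\[
|p|\,\bar\lambda^2\,W(N)\exp\{nB+\tfrac12nc_0(1+\|\xi\|)-C_\eps(\log n+\|\xi\|)\}.
\]
Here the terms $Cn\eps\log(1/\eps)$ and $C_\eps n\zeta$ have been absorbed by the
choice of $\eps$ and $\zeta$.

Beyond a threshold for $n$ that does not depend on $p$ or $o$, this gain exceeds
the loss by a factor $e^{nc_0/4}$. That covers the polynomial mixing weight and the
sum over $N$. All other safe modifications have nonnegative gain. Below the
threshold put $\delta^*_n=\delta_n$. Integrating over $o$ gives
$R_P(\delta_n^*)\le R_P(\delta_n)$ for all $P$ and $n$.

The boundaries of the cells are $P^*$-null. So $P^*$ has an open neighbourhood
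$\mathcal U$ such that $P_n\in\mathcal U$ makes $o$ good and $N$ typical, and such
that $\chi_P(A)>0$ and $m\cdot\lambda<0$ for $P\in\mathcal U$. For these $P$ we have
$P_n\to P$ almost surely, and summing \eqref{eq:wager} gives
\[
\liminf_n\{R_P(\delta_n)-R_P(\delta_n^*)\}\ge\tfrac14\chi_P(A)>0 .
\]
Finally, the space of laws is separable and metrizable, so countably many of the
sets $\mathcal U$ cover all eligible $P^*$. Let $\delta^\sharp_n$ be a mixture of
the corresponding classifiers with fixed positive weights. Risk is linear in the
classifier, so (i) and (ii) follow. \qed

\section{The links that survive}

\begin{proof}[Proof of Theorem~\ref{thm:dich}(i)]
For $\vartheta=(\pi_c,\mu_c,\Sigma_c)_{c=0,1}$ put
$f_c^\vartheta=\pi_c|\Sigma_c|^{-1/2}g(t_c)$. In the Gaussian case let
$q_c^\vartheta=-\log f_c^\vartheta$. In the Student case let $\gamma=2/(\nu+d)$ and
\[
q_c^\vartheta=\frac{(f_c^\vartheta)^{-\gamma}}{\gamma}
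+\frac1{1-\gamma}\sum_{c'}\int(f_{c'}^\vartheta)^{1-\gamma},
\]
which is finite because $\nu>2$. In both cases $q^\vartheta_c$ is a strictly convex
quadratic centred at $\mu_c$, and $q_0^\vartheta-q_1^\vartheta$ has the sign of the
score.

The mean loss $\E_Qq_Y^\vartheta(X)$ depends on $Q$ only through its moments
$\vartheta'$. Call it $\mathcal L(\vartheta,\vartheta')$. It is continuous, and it can
be computed under $f^{\vartheta'}$, because $g$ has identity covariance. It is
uniquely minimized at $\vartheta=\vartheta'$. For the Gaussian this is Gibbs'
inequality. For the Student law it holds because
$b^{1-\gamma}/(1-\gamma)+b'b^{-\gamma}/\gamma$ is uniquely minimized at $b=b'$.

Let $P_\vartheta$ have density $e^{-q_y^\vartheta(x)}/\mathcal Z(\vartheta)$. Its classes
are Gaussian. Take a finite set $\mathcal N$ of parameters whose centres $\mu_c$ are
all distinct, with prior weights proportional to $\mathcal Z(\vartheta)^{n+1}$. The
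Bayes classifier predicts $1$ when
\begin{equation}\label{eq:bayes}
\sum_{\vartheta\in\mathcal N}\exp\Bigl\{-\sum_{i\le n}q^\vartheta_{Y_i}(X_i)\Bigr\}
\bigl(e^{-q_1^\vartheta(x)}-e^{-q_0^\vartheta(x)}\bigr)>0 .
\end{equation}
Distinct Gaussian densities are linearly independent, so the left side is a
nonzero analytic function of $x$. The Bayes classifier is therefore unique up to
Lebesgue-null sets. Any classifier that is no worse at each $P_\vartheta$,
$\vartheta\in\mathcal N$, agrees with it almost everywhere. This is the asserted
admissibility.

Exhaust the parameter space by compact sets $\mathcal C_j$, each the closure of its
interior and contained in the interior of the next. Let $\mathcal N_j$ be a
sufficiently fine net of $\mathcal C_j$ with distinct centres. If the sample moments
$\vartheta'$ lie in $\mathcal C_j$, the weights $e^{-n\mathcal L(\vartheta,\vartheta')}$ in
\eqref{eq:bayes} concentrate, uniformly in $\vartheta'$, on net points close to
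$\vartheta'$. So there are $n_1<n_2<\cdots$ such that, for $n\ge n_j$, rule
\eqref{eq:bayes} with $\mathcal N_j$ agrees with the plug-in rule whenever
$\vartheta'\in\mathcal C_j$, $\|x\|\le j$ and $|s(P_n,x)|\ge1/j$. Use $\mathcal N_j$ for
$n_j\le n<n_{j+1}$, and $\mathcal N_1$ for $n<n_1$. This defines a version.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dich}(ii)]
Where $\varphi'(t_0)\varphi'(t_1)\ne0$, a level curve of $\varphi(t_1)-\varphi(t_0)$
has zero curvature exactly when $(1/\varphi')'$ takes the same value at $t_0$ and
$t_1$. Suppose that $(1/\varphi')'$ is constant on an interval. By analyticity,
$(b_0+b_1t)\varphi'(t)=1$ on $(0,\infty)$ for some $b_0,b_1$. Since $g$ is positive and
finite on $[0,\infty)$, it is an exponential or a power of $t+b$ with $b>0$. The
normalization then leaves only the generators in (i).

For any other $g$ there are radii $\tau_0,\tau_1$ at which the curvature is nonzero.
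Take Gaussian classes with identity covariances and means $\sqrt{\tau_0}\,e_1$ and
$\sqrt{\tau_1}\,e_2$. Choose the priors so that the score vanishes at the origin.
This law is regular, and the origin is a curved point. The Bayes boundary is a
line in the radii, so some nearby curved point lies off it. The classifiers
$\delta^*_n$ of Section~\ref{sec:amp} give the non-vanishing margin.

Now let $a$ be the cell of a site. Take a law with generator $g$, with priors such
that $\lambda_a\ne0$. Lemma~\ref{lem:place}, with $\Delta=0$, gives a safe pair with
$U\cdot\lambda\ne0$. For large $n$, the good $o$ of a suitable size have positive
probability under $P^*$, hence under this equivalent law. So the safe
modifications alone have strictly positive gain there. Mixing them with
$\delta_n^*$ completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:frac}]
Under (A1) and (A3), the pair of radii fills an open set and both labels have
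positive density. The seven features are then linearly independent and the
logistic risk is coercive, so (A2) holds. Student-$t_\nu$ classes with $\nu>6$
satisfy (A1). Their Bayes boundary is a line in the radii, so near any curved
point there is another that lies off it. This proves the second claim.

For the first, start from $g(t)\propto e^{-\sqrt{(d+1)t}}$, identity covariances and
the means of the previous proof, with $\tau_0\ne\tau_1$. Choose the priors to put the
origin on the Bayes boundary. The basis is correctly specified, and the boundary
$\sqrt{t_1}-\sqrt{t_0}=\text{const}\ne0$ is curved.

Add to $g$ a small continuous function that is supported near $\tau_0$, has a corner
at $\tau_0$, and preserves the mass and the covariance. The coefficients $\beta$ move
only slightly. So the fitted boundary is still an analytic graph over $t_0$ near
$\tau_0$, with nonzero curvature. Along it the true log-odds have a corner, so they
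do not vanish identically.
\end{proof}

\section{Discussion and limitations}

\paragraph{What is proved.} The defect is a mismatch between the link and the
whitening. Sample moments treat an observation alike at all radii, whereas the
slope of a curved boundary changes with the radii. Suppose instead that all
parameters maximize the likelihood of the link in use, with a nonsingular
Hessian. Then $K$ is a Gram kernel, so $\sum_ju_jG(z_j)\ge0$ and no reversal
exists. For Gaussian and Student-$t$ generators the sample moments themselves
minimize a proper loss, which is why these two families survive.

\paragraph{Scope and caveats.}
\emph{(i) Size.} The margin is a positive constant that depends on $P$, and our
construction makes it small. The dominating rule is randomized and is not meant
for practical use. We do not claim that it removes the whole floor.
\emph{(ii) Dimension.} The condition $d\ge4$ enters Theorem~\ref{thm:main} only
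through Proposition~\ref{prop:rev}. We have not settled $d\le3$.
\emph{(iii) Other procedures.} Growing bases and data-driven smoothing, as in
Ghosh et al.\ (2025), are not covered. Neither are robust scatter estimators.
\emph{(iv) Versions.} Theorem~\ref{thm:dich}(i) concerns suitably chosen versions.
It makes no claim about the Gaussian or Student plug-in rule itself.

\section{Conclusion}

In dimension at least four, a curved boundary drawn in moment-based Mahalanobis
radii can be improved with no trade-off. At regular laws where a curved point
misses the Bayes boundary, the limiting error can be reduced while the expected
error rises at no distribution and no sample size. For fixed links from positive
analytic generators with unit covariance, only the Gaussian and Student-$t$ rules
have versions that escape. The link and the scatter estimator therefore have to
be chosen together.

\end{document}
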